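# A short proof of asymptotic normality for robust estimators in partly linear models on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henry and Rodriguez stated that a robust three-step estimator is asymptotically normal in a partly linear model with a covariate on a compact manifold of dimension $d$. We give a short proof that uses no covering numbers, chaining or second-order expansion. For $d=1$ it yields their theorem under weaker assumptions. For $d\ge2$ we show that the theorem is false as stated. The same proof gives its conclusion when $\lfloor d/2\rfloor+1$ derivatives of the first-step estimates converge in $L^2$, and this number of derivatives cannot be lowered.

## 1 Introduction

In a partly linear model, a real response depends linearly on covariates $x_i\in\mathbb R^p$ and through an unknown function on a further covariate $t_i$:
$$y_i=x_i^T\beta+g(t_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
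The model goes back to [7]. Bianco and Boente [5] proposed an outlier-resistant three-step estimator for $t_i\in[0,1]$. For $t_i$ on a Riemannian manifold of dimension $d$, least squares was treated in [10], and Henry and Rodriguez [11] extended the three-step estimator. Their main result, Theorem 3.2.1 of [11], is the asymptotic normality of the estimator of $\beta$.

Their proof follows [5]. It expands the estimating function into five terms, treats the scale separately, bounds covering numbers by volume comparison, and quotes a maximal inequality that rests on chaining. Our goal is to dispense with all of this. We regard the first-step errors and the scale error as one small element of a Hilbert space. The conditional mean of the estimating function is a product of two small factors. The centred part is controlled by one elementary inequality, which we prove. Beyond basic probability, this argument quotes only the Sobolev inequality, which is calculus when $d=1$.

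**For $d\ge2$ we do not prove the statement as printed, because it is false.** The entropy bound in [11] has order $\delta^{-d}$, and its square root is integrable at zero only when $d=1$. We give a counterexample in every dimension $d\ge2$. Our theorem contains the printed one for $d=1$, and for $d\geq2$ it asks for the least number of derivatives that can work.

The ingredients have earlier sources. Our inequality combines symmetrization, the vector contraction inequality of Maurer [12], and the bound for Hilbert balls in [4]. Its proof adapts the replacement argument of [13] and [12]. The product structure of the mean appears in [15]. The threshold $d/2$ is classical for empirical processes, see [9] and [2]. Rademacher averages are applied to semiparametric estimators in [6]. The counterexample adapts the multiscale lower bound of Ajtai, Komlós and Tusnády [1]. A related example, without smoothness constraints, is in [8, Appendix C.2].

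Section 2 recalls the estimators and Section 3 states the results. The Appendix contains the proofs.

## 2 The model and the estimators

Let $M$ be a compact Riemannian manifold of dimension $d$ without boundary. The observations $(y_i,x_i,t_i)\in\mathbb R^{p+1}\times M$ are independent copies of $(y,x,t)$ and satisfy (1). The error $\varepsilon$ is symmetric about zero and independent of $(x,t)$. Put $\phi_0(t)=E(y\mid t)$, $\phi(t)=(\phi_1(t),\dots,\phi_p(t))^T=E(x\mid t)$ and $\eta=x-\phi(t)$, so that
$$y-\phi_0(t)=\eta^T\beta+\varepsilon .$$
Fix a score function $\psi_1$ and a weight function $w_1\ge0$, and write $H(v)=w_1(|v|)v$ for $v\in\mathbb R^p$. The procedure of [11] has three steps.

**Step 1.** Obtain estimates $\hat\phi_j$, $0\le j\le p$, by smoothing. For instance, a local M-estimate $\hat\phi_0(t)$ solves
$$\sum_{i=1}^n w_{n,h}(t,t_i)\,\Psi\Big(\frac{y_i-\hat\phi_0(t)}{\sigma_{0,n}(t)}\Big)=0, \tag{2}$$
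where $\Psi$ is a bounded increasing score, $\sigma_{0,n}$ is a local scale, and $w_{n,h}$ are the kernel weights of [14]. The equation for $\hat\phi_j$ uses $x_{ij}$ and $\sigma_{j,n}$.

**Step 2.** Put $\hat r_i=y_i-\hat\phi_0(t_i)$ and $\hat\eta_i=x_i-\hat\phi(t_i)$. Given an estimate $s_n$ of the error scale $\sigma>0$, let $\hat\beta$ be a zero of
$$S_n(b)=\frac1n\sum_{i=1}^n\psi_1\Big(\frac{\hat r_i-\hat\eta_i^Tb}{s_n}\Big)H(\hat\eta_i).$$

**Step 3.** Estimate $g$ by $\hat\phi_0-\hat\phi^T\hat\beta$.

## 3 Asymptotic results

Write $\hat\gamma_j=\hat\phi_j-\phi_j$ and $\hat\gamma=(\hat\gamma_1,\dots,\hat\gamma_p)^T$. Conditions involving $j$ are meant for all $0\le j\le p$. Theorem 3.2.1 of [11] has the following assumptions.

- **A1.** $\psi_1$ is odd and $C^2$, and $\psi_1$, $\psi_1'$, $\psi_1''$, $u\psi_1'(u)$, $u\psi_1''(u)$ are bounded.
- **A2.** $E(H(\eta)\mid t)=0$, $E(|H(\eta)||\eta|)<\infty$, and $A=E[\psi_1'(\varepsilon/\sigma)H(\eta)\eta^T]$ is invertible.
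- **A3.** $w_1$ is bounded and Lipschitz, $\varphi(u)=uw_1(u)$ is $C^1$, and $\varphi$, $\varphi'$, $u\varphi'(u)$ are bounded.
- **A4.** $\phi_j\in C^1(M)$.
- **A5.** $\hat\phi_j\in C^1(M)$, $\|\hat\gamma_j\|_\infty=o_p(n^{-1/4})$ and $\|\nabla\hat\gamma_j\|_\infty=o_p(1)$.
- **A6.** $s_n\to\sigma$ in probability.

### 3.1 Consistency

When $\psi_1$ has compact support, $S_n$ has zeros arbitrarily far from $\beta$. Asymptotic normality must therefore refer to a consistent zero, as it does in the proof in [11]. The next result supplies one.

**Theorem 3.1.1.** *Assume A1–A3, A6 and $\|\hat\gamma_j\|_\infty=o_p(1)$. There is a sequence $\hat\beta=\beta+o_p(1)$ with $P(S_n(\hat\beta)=0)\to1$. If $\psi_1$ is nondecreasing, then with probability tending to one $S_n$ has no other zero.*

### 3.2 Asymptotic distribution

Let $k=\lfloor d/2\rfloor+1$, and let $\mathcal W$ be the Sobolev space on $M$ with norm
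$$\|\xi\|_{\mathcal W}=C_M\Big(\sum_{l=0}^k\int_M|\nabla^l\xi|^2\Big)^{1/2}.$$
It is a separable Hilbert space containing the constants. Since $k>d/2$, the Sobolev embedding theorem [3, Chapter 2] says that its elements are continuous and that $C_M$ can be fixed so that
$$\|\xi\|_\infty\le\|\xi\|_{\mathcal W}. \tag{3}$$
For $d=1$ each component of $M$ is a circle. On a circle of length $\ell$, (3) follows from $\|\xi\|_\infty\le\ell^{-1}\int|\xi|+\int|\xi'|$ and Cauchy–Schwarz.

We replace A4 and A5 by one condition.

- **A5′.** $\|\hat\gamma_j\|_\infty=o_p(n^{-1/4})$ and $\|\hat\gamma_j\|_{\mathcal W}=o_p(1)$.

For $d=1$ we have $k=1$, so A4 and A5 imply A5′.

**Theorem 3.2.1.** *Assume A1–A3, A5′ and A6. If $\hat\beta=\beta+o_p(1)$ and $P(S_n(\hat\beta)=0)\to1$, then*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal D}N(0,\sigma^2A^{-1}\Sigma A^{-1}),\qquad \Sigma=E\psi_1^2(\varepsilon/\sigma)\;E[H(\eta)H(\eta)^T].$$
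*In particular, for $d=1$ this holds under A1–A6.*

**Remark 3.2.1.** The proof uses neither $\psi_1''$ nor the Lipschitz property of $w_1$. The geometry of $M$ enters only through (3).

### 3.3 The number of derivatives

Let $d\ge2$ and let $M=\mathbb R^d/\mathbb Z^d$ be the flat torus. Take $t,x,\varepsilon$ independent, with $t$ uniform on $M$, $\varepsilon$ uniform on $[-1,1]$, and $x\in[-6,6]$ centred and nonconstant. Put $y=x+\varepsilon$, so that $\beta=1$ and $g=\phi_0=\phi_1=0$.

Take $s_n=\sigma$ and $\psi_1(u)=\arctan(\sigma u)$. Let $w_1\geq 0$ be smooth, compactly supported and equal to $1$ on $[0,6]$. Then A1–A4 and A6 hold.

**Theorem 3.3.1.** *In this model the following hold.*

*a) There are smooth estimates $\hat\phi_0,\hat\phi_1$ with $\|\hat\gamma_j\|_\infty=O(n^{-1/3})$ and $\|\nabla^l\hat\gamma_j\|_\infty\to0$ for $1\le l\le\lfloor d/2\rfloor$, for which $\hat\beta$ is consistent, and unique with probability tending to one, but $\sqrt n(\hat\beta-\beta)$ is not bounded in probability. In particular, A1–A6 do not imply asymptotic normality.*

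*b) For a suitable law of $x$ and a bandwidth $h_n\to0$, with probability tending to one these estimates solve the equations (2), with $\Psi=\arctan$ and local scales in a fixed compact subset of $(0,\infty)$.*

**Remark 3.3.1.** The theorem in [11] does not fix the local scales, and its proof uses Step 1 only through A5. Part b) shows that adding (2) as a hypothesis does not repair it. The estimates in the example are artificial, and the law in b) is asymmetric. We make no claim that a particular smoother used in practice fails. For such a smoother with $d\ge2$, one must verify A5′ or use its specific structure.

## A Appendix

Throughout, $C$ denotes constants that do not depend on $n$. Let $q=p+2$. For $z=(u,v,\lambda)\in[-1,1]^q$, with $v\in\mathbb R^p$, define
$$F_i(z)=\psi_1\Big(\frac{\varepsilon_i+u}{\sigma e^{\lambda}}\Big)H(\eta_i-v),\qquad \hat\xi=\big(\hat\gamma^T\beta-\hat\gamma_0,\ \hat\gamma,\ \log(s_n/\sigma)\big).$$
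Since $\|\hat\xi\|_\infty=o_p(1)$, we may work on the event that $\hat\xi$ takes values in $[-1,1]^q$. There,
$$S_n(\beta)=\frac1n\sum_{i=1}^nF_i(\hat\xi(t_i)).$$

Both factors of $F_i$ are bounded and Lipschitz in $z$, with nonrandom constants, and hence so is $F_i$. For the first factor this holds because $\psi_1$, $\psi_1'$ and $u\psi_1'(u)$ are bounded. For the second, $H$ is continuous, $|H(v)|=\varphi(|v|)$, and at $v\neq0$ its derivative is symmetric with eigenvalues among $\varphi'(|v|)$ and $w_1(|v|)$. The vectors $F_i(0)$ are independent and identically distributed, with mean zero and covariance $\Sigma$.

### A.1 Proof of Theorem 3.1.1

Write the derivative of $S_n$ as $-A_n(b)/s_n$. We claim that for each $\epsilon>0$ there is $\rho>0$ such that
$$P\Big(\sup_{|b-\beta|\le\rho}\|A_n(b)-A\|>\epsilon\Big)\to0. \tag{4}$$
We have $A_n(b)=n^{-1}\sum_iD_i(\hat\xi(t_i),b)$, where
$$D_i(z,b)=\psi_1'\Big(\frac{\varepsilon_i+u-(\eta_i-v)^T(b-\beta)}{\sigma e^\lambda}\Big)H(\eta_i-v)(\eta_i-v)^T .$$
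This matrix is continuous in $(z,b)$, and $ED_i(0,\beta)=A$. By A3, $u\varphi(u)$ is Lipschitz, so $\|D_i\|\le C(1+|H(\eta_i)||\eta_i|)$, which is integrable.

Let $\omega_i(\rho)$ be the supremum of $\|D_i(z,b)-D_i(0,\beta)\|$ over $|z|_\infty\le\rho$ and $|b-\beta|\le\rho$. By the law of large numbers, the supremum in (4) is at most $E\omega_1(\rho)+o_p(1)$. Dominated convergence gives $E\omega_1(\rho)\to0$ as $\rho\to0$, which proves (4).

Since the $F_i$ are Lipschitz and $EF_i(0)=0$, we have $S_n(\beta)=o_p(1)$. By (4), with probability tending to one, $b\mapsto b+s_nA^{-1}S_n(b)$ maps a fixed small ball about $\beta$ into itself with Lipschitz constant $1/2$. Its fixed point is the only zero of $S_n$ in that ball, and lies within $2s_n|A^{-1}S_n(\beta)|=o_p(1)$ of $\beta$.

If $\psi_1$ is nondecreasing, $-S_n$ is the gradient of a convex function. Its zero set is then convex, so an isolated zero is the only one. ∎

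### A.2 An inequality for Hilbert balls

Let $B_\delta=\{\xi\in\mathcal W^q:\max_j\|\xi_j\|_{\mathcal W}\le\delta\}$, where $0<\delta\le1$.

**Lemma A.1.** *Fix $t_1,\dots,t_n\in M$. Let $f_1,\dots,f_n$ be independent random real functions on $[-1,1]^q$ with $f_i(0)=0$, $Ef_i(z)=0$ and $|f_i(z)-f_i(z')|\le L|z-z'|_\infty$. Then*
$$E\sup_{\xi\in B_\delta}\Big|\sum_{i=1}^nf_i(\xi(t_i))\Big|\le4Lq\,\delta\sqrt n .$$

*Proof.* Take $L=1$. By separability and monotone convergence, we may replace $B_\delta$ by a finite subset $\Xi$ containing $0$. Let $e_i=(e_{i1},\dots,e_{iq})^T$, where the $e_{ij}$ are independent fair signs, independent of the $f_i$. Since $z_j=E(e_{ij}\,e_i^Tz)$, we have $|z|_\infty\le E|e_i^Tz|$.

We first show that, for every nonrandom $G:\Xi\to\mathbb R$,
$$E\max_\xi\{G(\xi)+f_i(\xi(t_i))\}\le E\max_\xi\{G(\xi)+2e_i^T\xi(t_i)\}. \tag{5}$$
Let $\xi'$ be the first maximizer on the left, in a fixed ordering of $\Xi$. Let $\xi''$ be a copy of $\xi'$ independent of everything else. Then $EG(\xi'')=EG(\xi')$ and $Ef_i(\xi''(t_i))=0$, so the left side of (5) equals
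$$\begin{aligned}
&E\{\tfrac12G(\xi')+\tfrac12G(\xi'')+f_i(\xi'(t_i))-f_i(\xi''(t_i))\}\\
&\quad\le E\{\tfrac12G(\xi')+\tfrac12G(\xi'')+|e_i^T\xi'(t_i)-e_i^T\xi''(t_i)|\}\\
&\quad\le\tfrac12E\max_\xi\{G(\xi)+2e_i^T\xi(t_i)\}+\tfrac12E\max_\xi\{G(\xi)-2e_i^T\xi(t_i)\}.
\end{aligned}$$
The last step holds for either sign of the difference, by exchanging $\xi'$ and $\xi''$. As $e_i$ is symmetric, (5) follows.

Apply (5) for $i=1,\dots,n$ in turn, each time conditioning on the other summands. By (3), evaluation at $t_i$ is the inner product with some $\kappa_i\in\mathcal W$ of norm at most $1$. Hence
$$E\max_\xi\sum_if_i(\xi(t_i))\le2E\max_\xi\sum_{j=1}^q\Big\langle\xi_j,\sum_ie_{ij}\kappa_i\Big\rangle\le2q\delta\sqrt n,$$
because $E\|\sum_ie_{ij}\kappa_i\|_{\mathcal W}^2\le n$. The same bound holds for the functions $-f_i$. Both maxima are nonnegative since $0\in\Xi$, and adding the two bounds proves the lemma. ∎

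### A.3 Proof of Theorem 3.2.1

Let $\bar F_i(z)$ be the mean of $F_i(z)$ under the conditional law given $t_i$. By the independence of $\varepsilon_i$ and $(\eta_i,t_i)$,
$$\bar F_i(z)=E\psi_1\Big(\frac{\varepsilon+u}{\sigma e^\lambda}\Big)\cdot E\big(H(\eta_i-v)\mid t_i\big).$$
The first factor vanishes at $u=0$ for every $\lambda$, by symmetry. The second vanishes at $v=0$, by A2. Both are Lipschitz, so
$$|\bar F_i(z)|\le C|u||v|. \tag{6}$$
Put $f_i(z)=F_i(z)-F_i(0)-\bar F_i(z)$. Then
$$\sqrt nS_n(\beta)=\frac1{\sqrt n}\sum_iF_i(0)+\frac1{\sqrt n}\sum_i\bar F_i(\hat\xi(t_i))+\frac1{\sqrt n}\sum_if_i(\hat\xi(t_i)).$$
The first term tends in distribution to $N(0,\Sigma)$. By (6) and A5′, the second is bounded by $C\sqrt n\max_j\|\hat\gamma_j\|_\infty^2=o_p(1)$.

Call the third term $R_n$. Conditionally on $t_1,\dots,t_n$, Lemma A.1 applies to each coordinate of the $f_i$. Markov's inequality gives
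$$P(|R_n|>\epsilon)\le P(\hat\xi\notin B_\delta)+C\delta/\epsilon .$$
By A5′ and A6, the probability on the right tends to zero for each $\delta$. Thus $R_n=o_p(1)$, and $\sqrt nS_n(\beta)\xrightarrow{\mathcal D}N(0,\Sigma)$.

Finally, $S_n(\hat\beta)=0$ gives
$$\Big(\int_0^1A_n\big(\beta+a(\hat\beta-\beta)\big)\,da\Big)\sqrt n(\hat\beta-\beta)=s_n\sqrt nS_n(\beta).$$
By (4) and consistency, the matrix on the left tends in probability to the symmetric invertible matrix $A$. Slutsky's lemma completes the proof. ∎

### A.4 Proof of Theorem 3.3.1

**a)** Put $m=\lfloor d/2\rfloor\ge1$ and
$$\mu(\zeta)=n^{-1/2}\sum_iZ_i\zeta(t_i),\qquad Z_i=\frac{x_i}{1+(y_i-x_i)^2}.$$
The $Z_i$ are bounded, centred and independent of the $t_i$. We construct from the data a small function on which $\mu$ is large.

*Bumps.* Consider the partitions of $M$ into dyadic cubes $Q$ of side $r$ and volume $|Q|=r^d\in[n^{-1},n^{-2/3}]$. Call them levels. Their number $J$ tends to infinity. Fix a smooth $\chi\ne0$ with compact support in $(0,1)^d$, and let $\chi_Q(t)=r^{d/2}\chi((t-a_Q)/r)$, where $a_Q$ is the lower corner of $Q$. Then
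$$|\nabla^l\chi_Q|\le Cr^{d/2-l},\qquad 0\le l\le m+1. \tag{7}$$
For $X_Q=|\mu(\chi_Q)|$, there is a constant $c_0>0$ with
$$EX_Q^2=c_0|Q|^2,\qquad EX_Q^4\le C(|Q|^4+n^{-1}|Q|^3)\le C|Q|^4 .$$
Hölder's inequality gives $EX_Q\ge(EX_Q^2)^{3/2}(EX_Q^4)^{-1/2}\ge c|Q|$, with $c>0$.

*Construction.* Fix $\Lambda\ge1$; the constants $C$ below do not depend on it. Start from $\zeta=0$ and go through the levels from coarse to fine. Call a cube $Q$ of the current level blocked if $\sup_Q|\nabla^m\zeta|>\Lambda\sqrt J$. For each unblocked $Q$, add $\operatorname{sign}(\mu(\chi_Q))\chi_Q$ to $\zeta$. By (7), the final function satisfies
$$\|\zeta\|_\infty\le Cn^{-1/3},\qquad\|\nabla^l\zeta\|_\infty\le C\quad(l<m),\qquad\|\nabla^m\zeta\|_\infty\le\Lambda\sqrt J+C. \tag{8}$$

*Few cubes are blocked.* Just before the level of side $r$, (7) gives $|\nabla^{m+1}\zeta|\le C/r$. So $\nabla^m\zeta$ oscillates by at most $C$ on each cube $Q$ of that level. Since $\int\nabla^m\chi_Q=0$,
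$$\Big|\int\langle\nabla^m\zeta,\nabla^m\chi_Q\rangle\Big|\le C|Q| .$$
The bumps of one level have disjoint supports, so each level increases $\int|\nabla^m\zeta|^2$ by at most $C$. This integral therefore never exceeds $CJ$.

For large $n$, $|\nabla^m\zeta|\ge\Lambda\sqrt J/2$ throughout a blocked cube. Hence the blocked cubes of one level have total volume at most $C/\Lambda^2$. By Cauchy–Schwarz, at each level
$$E\sum_{Q\text{ blocked}}X_Q\le\frac C\Lambda\,E\Big(\sum_QX_Q^2/|Q|\Big)^{1/2}\le\frac C\Lambda .$$
Choose $\Lambda$ to make this at most $c/2$.

Now $\mu(\zeta)$ is the sum of $X_Q$ over all unblocked cubes. It is nonnegative, has mean at least $cJ/2$, and has $L^2$ norm at most $CJ$. The Paley–Zygmund inequality, $P(Y\ge EY/2)\ge(EY)^2/(4EY^2)$ for $Y\geq0$, gives
$$\liminf_nP\big(\mu(\zeta)\ge cJ/4\big)>0. \tag{9}$$

*The estimator.* Take $\hat\phi_0=J^{-3/4}\zeta$ and $\hat\phi_1=0$. The required bounds follow from (8), while (9) shows that $\mu(\hat\phi_0)$ is not bounded in probability. The equation of Step 2 is
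$$\sum_ix_i\arctan\big(\varepsilon_i-\hat\phi_0(t_i)-x_i(\hat\beta-1)\big)=0 .$$
Theorem 3.1.1 gives consistency and uniqueness. Since $\arctan$ is $1$-Lipschitz and has a bounded second derivative,
$$|\mu(\hat\phi_0)|\le\Big|n^{-1/2}\sum_ix_i\arctan\varepsilon_i\Big|+36\sqrt n\,|\hat\beta-1|+C\sqrt n\,\|\hat\phi_0\|_\infty^2 .$$
The first and last terms on the right are $O_p(1)$. So $\sqrt n(\hat\beta-1)$ is not bounded in probability.

**b)** Let $x$ take the values $-4,1,6$ with probabilities $\frac25,\frac25,\frac15$. Both $V=x$ and $V=y$ satisfy $EV=0$, $EV^3=18$ and $E\operatorname{sign}V=1/5$. So $E\arctan(V/s)$ tends to $\pi/10$ as $s\to0$, and is asymptotic to $-6s^{-3}$ as $s\to\infty$. Fix $0<s_-<s_+$ such that, in both cases,
$$E\arctan(V/s_-)>0>E\arctan(V/s_+).$$

On the flat torus, the weights $w_{n,h}(t,t_i)$ sum to one and are proportional to $K(\operatorname{dist}(t,t_i)/h)$. Take $K(u)=(1-u^2)_+^2$. For fixed $h<1/2$, the law of large numbers and equicontinuity in $t$ give
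$$\sup_t\Big|\sum_iw_{n,h}(t,t_i)\arctan(V_i/s_\pm)-E\arctan(V/s_\pm)\Big|=o_p(1).$$
By a diagonal argument, this also holds along some sequence $h_n\to0$.

Recall that $\|\hat\phi_j\|_\infty\to0$. With probability tending to one, for all $t$ and $j=0,1$, the left side of (2) at our $\hat\phi_j(t)$ is therefore positive at scale $s_-$ and negative at scale $s_+$. It is continuous in the scale, and we take $\sigma_{j,n}(t)$ to be its smallest zero in $[s_-,s_+]$. ∎
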